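# A Short Proof of Eigenvector Recovery for Dynamic Scaling in Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic scaling heuristic of Helmberg and Pichler takes the axes of the proximal term from a singular value decomposition of normalized subgradient differences. They justify this for quadratic functions with positive definite Hessian: if the sampling directions are independent and drawn from one rotationally invariant distribution, the left singular vectors approach an eigenvector basis of the Hessian. We give a short proof of this theorem. A single trace comparison identifies the eigenvectors together with their order, regardless of multiplicities and without matrix perturbation theory. Under the same sampling assumptions it yields almost sure convergence and an explicit error bound, and no moments are required. We also derive their two theorems on the underlying semidefinite program, for positive definite cost matrices, from standard duality and one matrix identity.

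**Keywords:** nonsmooth optimization, bundle methods, singular value decomposition

**MSC 2010:** 90C25; 90C22, 15A18

## 1 Introduction

Bundle methods minimize a convex function $f\colon\mathbb{R}^n\to\mathbb{R}$ by means of affine minorants $f_\omega(y)=\gamma+g^\top y$, $\omega=(\gamma,g)$, and a proximal term $\frac12\|y-\hat y\|_H^2$ around a center $\hat y$; see [1] for the general theory. We recall only what is needed to describe the choice of $H$ proposed by Helmberg and Pichler [5].

Given an aggregate minorant $\bar\omega=(\bar\gamma,\bar g)$, a violation parameter $\varepsilon>0$ and minorants $\omega^i=(\gamma^i,g^i)$, suppose that the slacks $\beta_i=f_{\bar\omega}(\hat y)+\varepsilon-f_{\omega^i}(\hat y)$ are positive and put

$$d_i=\frac{\bar g-g^i}{\sqrt{2\beta_i}},\qquad i=1,\dots,k. \tag{1}$$

Ideally, $H$ is a matrix of least cost with $H\succeq d_id_i^\top$ for all $i$. The practical heuristic of [5] avoids this semidefinite program and uses the leading left singular vectors of $[d_1,\dots,d_k]$ as eigenvectors of $H$.

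To test this choice, let $f$ be quadratic with Hessian $A\succ0$, let $\omega^i$ be its tangent at $\hat y-s_i$ with $s_i\ne0$, and let $f_{\bar\omega}+\varepsilon$ be its tangent at $\hat y$. Then $\bar g-g^i=As_i$ and $2\beta_i=s_i^\top As_i$, so

$$d_i=\frac{As_i}{\|A^{\frac12}s_i\|}. \tag{2}$$

Theorem 7 of [5] states that for random, rotationally invariant $s_i$ the left singular vectors are close to an eigenvector basis of $A$ with probability tending to one. Among the three theorems of [5] it is the one that supports the implemented heuristic, and it is the main theorem considered here.

The proof in [5] works entry by entry in an eigenvector basis of $A$ and has three stages. It shows that the offdiagonal entries of $\frac1k\sum_i d_id_i^\top$ tend to zero. It compares the expected diagonal entries, which must be separated wherever the eigenvalues of $A$ are. Finally it invokes a perturbation lemma of Sun and Sun [10].

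The closest related work is in robust statistics, where $\mathbb{E}(A^{-\frac12}d_id_i^\top A^{-\frac12})$ is known as the spatial sign covariance matrix of an elliptical distribution. That this matrix shares its eigenvectors and their order with $A$ goes back to Marden [8] and Visuri, Koivunen and Oja [11]; see also [2, 9] and, for sketching methods, [4, Lemma 20]. The usual argument applies sign changes of coordinates to the offdiagonal entries and exchanges of coordinates to the diagonal ones. Continuity of eigenprojections then gives consistency [7]. This route proves the theorem as well, by the same three stages.

Our proof does not examine the entries or compute the eigenvalues of the limiting matrix. It builds a matrix $B$ from the limiting singular vectors and the eigenvalues of $A$, and one chain of inequalities forces $B=A$. Diagonalization, ordering and multiplicities are thereby settled in one step, and passing to the limit needs only compactness.

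The tools are classical. Combining Fan's trace inequality [3] with orthogonal invariance is the method of Lewis [6] for convex spectral functions. Identifying a limit by the equality case of $\log t\le t-1$ is familiar from Wald's consistency proof [12]. We have not seen them used for the present statement.

**Outline.** Section 2 proves the main theorem and then adds an error bound. Section 3, which is independent of Section 2, shortens the proofs of Theorems 2 and 4 of [5]. Section 4 concludes. No result of [5] is used.

**Notation.** $S^n$ denotes the real symmetric matrices of order $n$ and $\succeq$ the Loewner order. We write $\langle X,Y\rangle=\operatorname{tr}Y^\top X$ for the trace inner product, $\|\cdot\|_F$ for its norm, $\operatorname{dist}$ for the distance in this norm and $\mathcal R(X)$ for the range space. An orthogonal matrix $Q$ is an *ordered eigenbasis* of $X\in S^n$ if $Q^\top XQ$ is diagonal with nonincreasing diagonal entries. Singular values are always arranged nonincreasingly, so the left factor $Q\in\mathbb{R}^{n\times n}$ of a singular value decomposition of $V\in\mathbb{R}^{n\times k}$ is an ordered eigenbasis of $VV^\top$. Whenever probabilities are stated, this factor is assumed to be selected measurably.

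## 2 Recovering the Eigenvectors of the Hessian

Throughout this section $A\in S^n$ is positive definite with eigenvalues $\mu_1\ge\dots\ge\mu_n>0$, which need not be distinct. Put $\Lambda_A=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and let

$$\mathcal Q_A=\{\bar Q\in\mathbb{R}^{n\times n}\colon \bar Q^\top\bar Q=I,\ A=\bar Q\Lambda_A\bar Q^\top\}$$

be the set of its ordered eigenbases. We need the following form of Fan's inequality [3] and include its standard proof.

**Lemma 1** *If $Q$ is an ordered eigenbasis of $M\succeq0$ and $B=Q\Lambda_AQ^\top$, then $\langle M,B^{-1}\rangle\le\langle M,A^{-1}\rangle$.*

**Proof.** $M$ is a nonnegative combination of the orthogonal projectors $\Pi_j$ onto the span of the first $j$ columns of $Q$, $j=1,\dots,n$. Let $u_1,\dots,u_n$ be orthonormal with $Au_h=\mu_hu_h$. The weights $w_h=u_h^\top\Pi_ju_h$ lie in $[0,1]$ and sum to $j$, and $1/\mu_h$ is nondecreasing in $h$. Hence $\langle\Pi_j,A^{-1}\rangle=\sum_{h=1}^n w_h/\mu_h\ge\sum_{h=1}^j1/\mu_h=\langle\Pi_j,B^{-1}\rangle$. ■

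The next theorem contains [5, Th. 7], including the order of the eigenvalues. Independence of the directions is implicit in [5], where it enters the variance estimate. The assumption of second moments is dropped.

**Theorem 2** *Let $A\in S^n$ be positive definite and let $s_1,s_2,\dots\in\mathbb{R}^n\setminus\{0\}$ be drawn independently from a rotationally invariant distribution. With $d_i$ as in (2), let $Q_k$ be the left orthogonal factor of any singular value decomposition of $V_k=[d_1,\dots,d_k]$. Then*

$$\operatorname{dist}(Q_k,\mathcal Q_A)\to0\quad\text{almost surely for }k\to\infty.$$

*In particular, for each $\delta>0$, with probability tending to one there is an orthogonal $\bar Q$ with $\|\bar Q-Q_k\|_F<\delta$ and $A=\bar Q\Lambda_A\bar Q^\top$.*

**Proof.** Because (2) does not depend on the length of $s_i$, we may take the $s_i$ uniform on the unit sphere. Let $s$ be a generic such vector and $d=As/\|A^{\frac12}s\|$. As $d$ is bounded, the strong law of large numbers gives $\frac1kV_kV_k^\top\to M:=\mathbb{E}(dd^\top)$ almost surely. Fix a sample for which this holds.

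The orthogonal matrices form a compact set, so it suffices to show that every accumulation point $Q$ of $(Q_k)$ lies in $\mathcal Q_A$. Each $Q_k$ is an ordered eigenbasis of $\frac1kV_kV_k^\top$. Being a closed condition, this passes to the limit, so $Q$ is an ordered eigenbasis of $M$. Put

$$B=Q\Lambda_AQ^\top,\qquad t=\frac{s^\top As}{s^\top Bs}.$$

The definition of $d$ and the Cauchy–Schwarz inequality give

$$d^\top A^{-1}d=1,\qquad d^\top B^{-1}d\ge\frac{(d^\top s)^2}{s^\top Bs}=t. \tag{3}$$

Since $A$ and $B$ are orthogonally similar, $s^\top As$ and $s^\top Bs$ have the same distribution on $[\mu_n,\mu_1]$, so $\mathbb{E}\log t=0$. With (3) and Lemma 1 we obtain

$$\mathbb{E}(t-1-\log t)\;=\;\mathbb{E}t-1\;\le\;\langle M,B^{-1}-A^{-1}\rangle\;\le\;0. \tag{4}$$

The function $t-1-\log t$ is positive except at $t=1$. Therefore $s^\top As=s^\top Bs$ for almost all unit vectors $s$, and by continuity for all of them. Thus $A=B=Q\Lambda_AQ^\top$. ■

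The argument has a convex analytic reading. The orthogonally invariant function $X\mapsto\mathbb{E}\log(s^\top X^{-1}s)$ has gradient $-M$ at $A^{-1}$, and the nonnegativity of $\langle M,B^{-1}-A^{-1}\rangle$ is its subgradient inequality. In this setting the theory of [6] provides *some* common ordered eigenbasis of $M$ and $A$. The equality case in (4) shows that *every* ordered eigenbasis of $M$ is one of $A$, as the theorem requires.

This completes the proof of the main result. Although it uses compactness, no quantitative information is lost, because (4) also gives a rate. The first bound below does not involve any eigenvalue gap.

**Theorem 3** *Under the assumptions of Th. 2, put $B_k=Q_k\Lambda_AQ_k^\top$ and $c=n(n+2)\mu_1^3/\mu_n^2$. Then $\mathbb{E}\|A-B_k\|_F^2\le c^2/k$. If $A$ is not a multiple of $I$ and $\theta$ is the least distance between distinct eigenvalues of $A$, then*

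$$\mathbb{P}\big(\operatorname{dist}(Q_k,\mathcal Q_A)\ge\delta\big)\le\frac{2c^2}{\theta^2\delta^2k}\qquad\text{for all }\delta>0.$$

**Proof.** All of (4) except its last inequality holds for $B=Q\Lambda_AQ^\top$ with any fixed orthogonal $Q$. By Taylor's theorem,

$$t-1-\log t\ge\frac{(t-1)^2}{2\max\{1,t\}^2}\ge\frac{(s^\top(A-B)s)^2}{2\mu_1^2}.$$

For $X\in S^n$ the fourth moments of the unit sphere give $\mathbb{E}(s^\top Xs)^2=(2\|X\|_F^2+(\operatorname{tr}X)^2)/(n(n+2))$. Now take $B=B_k$ and $M_k=\frac1kV_kV_k^\top$. Lemma 1 gives $\langle M_k,B_k^{-1}-A^{-1}\rangle\le0$, hence

$$\frac{\|A-B_k\|_F^2}{n(n+2)\mu_1^2}\le\langle M-M_k,\,B_k^{-1}-A^{-1}\rangle\le\|M-M_k\|_F\,\frac{\|A-B_k\|_F}{\mu_n^2},$$

where we used $B_k^{-1}-A^{-1}=B_k^{-1}(A-B_k)A^{-1}$. The first claim follows because $\|d\|^2\le\mu_1$ and independence imply $\mathbb{E}\|M-M_k\|_F^2\le\mu_1^2/k$.

For the second claim fix $U\in\mathcal Q_A$ and put $W=U^\top Q_k$. Let $W_0$ be the block diagonal part of $W$, with blocks corresponding to equal eigenvalues of $A$. Then

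$$\|A-B_k\|_F=\|\Lambda_AW-W\Lambda_A\|_F\ge\theta\|W-W_0\|_F.$$

Let $R$ be an orthogonal polar factor of $W_0$, formed blockwise. It commutes with $\Lambda_A$, so $UR\in\mathcal Q_A$. The singular values $\sigma_j$ of $W_0$ are at most one, hence $\langle W,R\rangle=\sum_j\sigma_j\ge\|W_0\|_F^2=n-\|W-W_0\|_F^2$. Consequently

$$\|Q_k-UR\|_F^2=2n-2\langle W,R\rangle\le\frac{2}{\theta^2}\|A-B_k\|_F^2,$$

and Markov's inequality finishes the proof. ■

If $A$ is a multiple of $I$, every orthogonal matrix lies in $\mathcal Q_A$ and the distance is zero.

## 3 The Semidefinite Scaling Problem

For a positive definite $C\in S^n$ and arbitrary $d_1,\dots,d_k\in\mathbb{R}^n$, $k\ge1$, consider the program

$$\min\{\langle C,H\rangle\colon H\succeq0,\ H\succeq d_id_i^\top,\ i=1,\dots,k\} \tag{5}$$

and its dual

$$\max\Big\{\sum_{i=1}^k d_i^\top Z_id_i\colon \sum_{i=1}^kZ_i\preceq C,\ Z_i\succeq0,\ i=1,\dots,k\Big\}. \tag{6}$$

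Like [5], we use the semidefinite duality theorem: if a primal-dual pair is strictly feasible on both sides, then both optima are attained and their values agree [13].

In [5] the range of the optimal solution is found by a change of basis, and uniqueness is then derived on this range, both for $C=I$. Here both are read off from identity (8) below, for every $C\succ0$.

**Theorem 4** *Let $C\succ0$ and let the columns of $P$ form an orthonormal basis of $\mathcal D=\operatorname{span}\{d_1,\dots,d_k\}$. Programs (5) and (6) attain their common optimal value. Any optimal $\bar H$ and $\bar Z_1,\dots,\bar Z_k$ satisfy*

$$\Big(C-\sum_{i=1}^k\bar Z_i\Big)\bar H=0,\qquad(\bar H-d_id_i^\top)\bar Z_i=0,\quad i=1,\dots,k, \tag{7}$$

$$\bar HC=\sum_{i=1}^kd_id_i^\top\bar Z_i. \tag{8}$$

*The solution $\bar H$ is unique, $\mathcal R(\bar H)=\mathcal D$, $\sum_iP^\top\bar Z_iP=P^\top CP$ and $\operatorname{rank}P^\top\bar Z_iP\le1$ for all $i$. Moreover, $\bar H$ remains optimal for each cost matrix $C'=\sum_i\zeta_i\bar Z_i$ with $\zeta_i>0$.*

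**Proof.** The points $H=(1+\max_i\|d_i\|^2)I$ and $Z_i=C/(2k)$ are strictly feasible, so the duality theorem applies. The vanishing duality gap

$$\Big\langle C-\sum_i\bar Z_i,\bar H\Big\rangle+\sum_i\langle\bar H-d_id_i^\top,\bar Z_i\rangle=0$$

is a sum of inner products of positive semidefinite matrices, which gives (7). Transposing the first equation of (7) and inserting the others yields (8).

Keep the dual solution fixed. As $C$ is invertible, (8) determines $\bar H$ and shows $\mathcal R(\bar H)\subseteq\mathcal D$. Conversely, $\bar Hv=0$ implies $(d_i^\top v)^2\le v^\top\bar Hv=0$ for all $i$, so $\mathcal D\subseteq\mathcal R(\bar H)$. Thus $P=\bar HY$ for some matrix $Y$. Now (7) gives $(C-\sum_i\bar Z_i)P=0$ and $P^\top\bar Z_i=Y^\top d_id_i^\top\bar Z_i$, which prove the sum formula and the rank bound. Finally, every feasible $H$ satisfies $\langle C',H\rangle\ge\sum_i\zeta_id_i^\top\bar Z_id_i$, with equality for $\bar H$ by (7). ■

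For $C=I$, (8) and $\bar H=\bar HPP^\top$ give $\bar H=\sum_id_id_i^\top\bar Z_iPP^\top$, so all assertions of [5, Th. 4] are included. Their Theorem 2 follows by completing the square as they do.

**Corollary 5** *Let $C\succ0$, let $d_i$ be given by (1) with $\beta_i>0$, and let $\bar H$ solve (5). Then $\mathcal R(\bar H)=\operatorname{span}\{\bar g-g^i\colon i=1,\dots,k\}$ and*

$$f_{\bar\omega}(y)+\tfrac12(y-\hat y)^\top\bar H(y-\hat y)\ge\max_{i=1,\dots,k}f_{\omega^i}(y)-\varepsilon\qquad\text{for all }y\in\mathbb{R}^n.$$

**Proof.** The range is given by Th. 4. With $x=y-\hat y$, the left hand side exceeds $f_{\omega^i}(y)-\varepsilon$ by

$$\beta_i+\sqrt{2\beta_i}\,d_i^\top x+\tfrac12x^\top\bar Hx\ \ge\ \tfrac12\big(\sqrt{2\beta_i}+d_i^\top x\big)^2\ \ge\ 0.\qquad■$$

## 4 Conclusion

For a positive definite quadratic sampled along independent, rotationally invariant directions, eigenvector recovery comes down to two opposite inequalities. Fan's inequality says that the limiting singular vectors minimize $\langle M,Q\Lambda_A^{-1}Q^\top\rangle$ over orthogonal $Q$. Cauchy–Schwarz and rotational invariance say that only ordered eigenbases of $A$ can do so.

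The directions generated by a bundle method are in general neither independent nor rotationally invariant, and Section 2 makes no claim about them. Is there a variant of (4) for such directions in which $\mathbb{E}\log t$ appears as a controllable error term? It would also be useful to improve the dependence of the constant in Th. 3 on the dimension and the condition number.
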